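\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title[Strong Law for $U$-Statistics Indexed by a Stationary Walk]{A Fractional Logarithmic Moment in the Strong Law for $U$-Statistics Indexed by a Walk with Stationary Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(S_n)_{n\in\N}$ be a walk on $\Z$ with stationary increments which spends a vanishing fraction of its time at the origin, and let $(\xi(x))_{x\in\Z}$ be an independent i.i.d. scenery. We ask how integrable a symmetric kernel $h$ must be for $U_n=\sum_{1\le i<j\le n}h(\xi(S_i),\xi(S_j))$ to obey the strong law of large numbers along all such walks, assuming a moment of order $1/2$ on the diagonal. The answer lies strictly between $L^1$ and $L\log L$. There is an exponent $1/5<\gamma_*<9/10$ such that $h\in L(\log L)^\gamma$ is sufficient for $\gamma>\gamma_*$ and is not sufficient for $\gamma<\gamma_*$, even for ergodic increments $\pm1$. We characterize $\gamma_*$ by a counting problem for martingales, but do not compute it. If the kernel has a regular tail, a first moment is enough.
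\end{abstract}

\maketitle

\section{Introduction}

The study of random walks in random scenery goes back to Kesten and Spitzer \cite{kest}. The model consists of a walk $S_n:=X_1+\dots+X_n$ on $\Z$ and of real i.i.d. random variables $(\xi(x))_{x\in\Z}$, independent of the walk, which are read along its path. From these observations and a symmetric measurable kernel $h$ one forms the $U$-statistic
\[
U_n:=\sum_{1\le i<j\le n}h(\xi(S_i),\xi(S_j)).
\]
We write $H:=|h(\xi(1),\xi(2))|$ and always assume that
\begin{equation}\label{standing}
EH<\infty\quad\text{and}\quad E|h(\xi(1),\xi(1))|^{1/2}<\infty .
\end{equation}
The second condition takes care of self-intersections; the exponent $1/2$ is the one used by Gin\'e and Zinn \cite{gine} for $V$-statistics. With $\theta:=Eh(\xi(1),\xi(2))$ and $h_1(a):=Eh(a,\xi(1))-\theta$, the Hoeffding decomposition
\[
U_n=\binom n2\theta+(n-1)L_n+R_n,\qquad L_n:=\sum_{i=1}^nh_1(\xi(S_i)),
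\]
defines the linear part $L_n$ and the remainder $R_n$.

For i.i.d. increments, limit theorems for $U_n$ are due to Cabus and Guillotin-Plantard \cite{cab}, Guillotin-Plantard and Ladret \cite{guil}, and Franke, P\`ene and Wendler \cite{fpw,fpw2}. Our starting point is \cite{fpw}. There the increments and $h_1(\xi(1))$ lie in normal domains of attraction of stable laws, the latter of index $\beta\in(1,2]$, and $R_n$ is shown to be almost surely negligible if $H$ has a moment of order greater than $2\beta/(1+\beta)$. The formal endpoint $\beta=1$ corresponds to a first moment and to the strong law
\begin{equation}\label{slln}
\binom n2^{-1}U_n\longrightarrow\theta\quad\text{almost surely},
\end{equation}
which Hoeffding \cite{hoef} proved for $S_n=n$.

At this endpoint the linear part does not need independent increments at all. Call the walk \emph{admissible} if $(X_m)_{m\in\N}$ is stationary and
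\begin{equation}\label{adm}
\frac1n\sum_{i=1}^nP(S_i=0)\longrightarrow0 .
\end{equation}
This includes every random walk with i.i.d. increments that is not identically zero. Along an admissible walk, the ergodic theorem gives $L_n/n\to0$ almost surely under \eqref{standing}. We ask what the remainder needs: which moment of $H$ ensures \eqref{slln} along every admissible walk? One might expect the answer to be $L^1$, as for Hoeffding and Birkhoff, or $L\log L$, as in two-parameter ergodic theorems. We will show that it is a fractional power of the logarithm.

The reason is the following. Let $N_n(x):=\sum_{i=1}^n\ind_{\{S_i=x\}}$ be the occupation times. A single value $h(\xi(x),\xi(y))$ of size $t$ disturbs \eqref{slln} if $N_n(x)N_n(y)/n^2>1/t$ for some $n$. At a fixed time at most $t$ pairs $(x,y)$ have this property, and the problem is to count the pairs which have it at some time. We describe an operation which multiplies this count, relative to $t$, by $5/4$ while it roughly triples $\log t$. In the other direction we prove a recursive inequality in which doubling $\log t$ costs a factor $1+\sqrt3/2$ instead of $2$.

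For general stationary ergodic observations, Aaronson, Burton, Dehling, Gilat, Hill and Weiss \cite{aaro} showed that the strong law for $U$-statistics can fail even for bounded kernels. They proved it for kernels dominated by a product of integrable functions, under an additional assumption of continuity, discreteness or absolute regularity; see also Dehling, Giraudo and Voln\'y \cite{dgv}. We need neither domination nor any of these assumptions. Sceneries sampled along walks with stationary increments were considered by Cohen and Conze \cite{cohe}, who treat the empirical process. The idea that strong laws for weighted sums are governed by a counting function is due to Jamison, Orey and Pruitt \cite{jop}. For stationary weights it leads to the counting problem of Assani \cite{assa}, which has a negative answer in $L^1$ (Assani, Buczolich and Mauldin \cite{abm}) and a positive one in $L\log\log L$ (Demeter and Quas \cite{deme}). In our problem an iterated logarithm is not enough.

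We conclude by showing that the loss is caused only by irregular tails: if $tP(H>t)$ is eventually nonincreasing, then \eqref{standing} suffices along every admissible walk.

\section{Main Results}

Our first theorem describes the transition on the scale of logarithmic moments. We put
\[
\gamma_0:=\frac{\log(5/4)}{\log3}>\frac15,\qquad \gamma_1:=\log_2\Big(1+\frac{\sqrt3}2\Big)<\frac9{10}.
\]
(The inequalities amount to $(5/4)^5>3$ and $(2+\sqrt3)^{10}<524174<2^{19}$.)

\begin{theo}\label{theo1}
There is a number $\gamma_*\in[\gamma_0,\gamma_1]$ with the following properties.
\begin{itemize}
\item If \eqref{standing} holds and $E[H\log^\gamma(e+H)]<\infty$ for some $\gamma>\gamma_*$, then \eqref{slln} holds along every admissible walk.
\item If $0\le\gamma<\gamma_*$, then there are an admissible walk with ergodic increments in $\{-1,1\}$ and a kernel $h\ge0$ vanishing on the diagonal such that, for a scenery uniform on $[0,1)$, we have $E[H\log^\gamma(e+H)]<\infty$ and
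\begin{equation}\label{div}
\limsup_{n\to\infty}\frac{U_n}{n^2}=\infty\quad\text{almost surely}.
\end{equation}
\end{itemize}
\end{theo}

In the second case $\limsup R_n/n^2=\infty$ although $L_n/n\to0$, so the remainder dominates the linear part infinitely often.

To identify $\gamma_*$ we need some notation. A \emph{frequency martingale} is a martingale $\mu=(\mu_k)_{0\le k\le K}$ on a finite filtered probability space whose values are probability vectors on a finite set. We call the elements of this set letters, and define
\[
\cN_\mu(t):=\#\Big\{(x,y):\ x\ne y,\ \max_k\mu_k(x)\mu_k(y)>\frac1t\Big\},\qquad
\Gamma(t):=\frac1t\sup_\mu E\cN_\mu(t),
\]
where the supremum runs over all frequency martingales. This function gives an exact criterion.

\begin{theo}\label{theo2}
Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing and slowly varying. The following statements are equivalent.
\begin{enumerate}
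\item[(a)] The law \eqref{slln} holds for all admissible walks and all sceneries and kernels satisfying \eqref{standing} and $E[H\psi(H)]<\infty$.
\item[(b)] $\Gamma(t)=O(\psi(t))$ as $t\to\infty$.
\end{enumerate}
If (b) fails, there is a counterexample of the form described in Theorem \ref{theo1}, with $E[H\psi(H)]<\infty$. Moreover, there are $c,C>0$ such that for large $t$
\begin{equation}\label{bounds}
c(\log t)^{\gamma_0}\le\Gamma(t)\le C(\log t)^{\gamma_1}(\log\log t)^3 .
\end{equation}
\end{theo}

Thus $\gamma_*=\limsup_{t\to\infty}\log\Gamma(t)/\log\log t$. We do not know its value, nor what happens at $\gamma=\gamma_*$. The counterexamples have dependent increments, and we make no claim of optimality within the class of walks with independent increments.

For any one martingale, $E\cN_\mu(t)/t$ can be large only on a sparse set of scales $t$. This leads to our last result.

\begin{theo}\label{theo3}
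Assume \eqref{standing}, and that $tP(H>t)\le\varepsilon(t)$ for all $t>0$, where $\varepsilon$ is bounded and nonincreasing with $\int_1^\infty\varepsilon(t)\,dt/t<\infty$. Then \eqref{slln} holds along every admissible walk. In particular, \eqref{standing} is sufficient if $tP(H>t)$ is eventually nonincreasing.
\end{theo}

\section{Auxiliary Results}

In this section $c$ and $C$ denote positive absolute constants which may change from line to line. The first three propositions prove \eqref{bounds}.

\begin{prop}\label{lower}
For large $t$ we have $\Gamma(t)\ge c(\log t)^{\gamma_0}$.
\end{prop}

\begin{proof}
A \emph{scheme of type $(M,t,G)$} is a finite martingale $(\mu_k,\nu_k)$ of pairs of probability vectors with the following properties. It starts from the uniform laws on two sets of size $M$, it ends in two point masses, and with probability one at least $Gt$ pairs $(x,y)$ satisfy $\max_k\mu_k(x)\nu_k(y)\ge1/t$. There is a trivial scheme of type $(1,1,1)$.

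The \emph{$(a,b)$-dilation} of a scheme divides the mass of each $x$ equally among $a$ new points, and that of each $y$ among $b$ new points. It leads from uniform laws on $aM$ and $bM$ points to uniform laws on $a$ and $b$ points. On the way, at least $Gabt$ pairs reach the level $1/(abt)$.

Given a scheme of type $(M,t,G)$, put $M':=5M^3$ and $t':=4M^2t$. We build a scheme of type $(M',t',\frac54G)$. Let $\upsilon_A$ denote the uniform law on $A$.
\begin{enumerate}
\item In two sets of size $M'$ choose uniformly at random disjoint subsets $A_1,A_2$ and $B_1,B_2$ respectively, with $|A_1|=|B_1|=M^2$ and $|A_2|=|B_2|=4M^3$. Pass from the uniform laws to
\[
\big(\tfrac12\upsilon_{A_1}+\tfrac12\upsilon_{A_2},\ \tfrac12\upsilon_{B_1}+\tfrac12\upsilon_{B_2}\big).
\]
\item Keep the masses on $A_2$ and $B_2$ fixed, and run the $(M,M)$-dilation, multiplied by $\frac12$, on $A_1$ and $B_1$. At least $GM^2t=Gt'/4$ pairs in $A_1\times B_1$ reach $1/(4M^2t)=1/t'$. We arrive at $(\frac12\upsilon_{A}+\frac12\upsilon_{A_2},\frac12\upsilon_{B}+\frac12\upsilon_{B_2})$ with $|A|=|B|=M$.
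\item Pass to $(\upsilon_A,\upsilon_{B_2})$ or to $(\upsilon_{A_2},\upsilon_B)$, with probability $\frac12$ each.
\item Run the $(1,4M^2)$-dilation in the first case and the $(4M^2,1)$-dilation in the second. At least $Gt'$ pairs reach $1/t'$, and none of them lies in $A_1\times B_1$.
\item Replace each of the two laws by the point mass at a sample from it.
\end{enumerate}
Every step preserves conditional means, so this is a scheme of the required type.

By induction there are schemes of type $(M_d,t_d,(5/4)^d)$ with $t_d\le M_d=5^{(3^d-1)/2}$. For $t\ge8M_d$ take the $(a,1)$-dilation with $a=\lfloor t/(8t_d)\rfloor$, and consider the frequency martingale $\frac12(\mu_k+\nu_k)$ on the disjoint union of the two sets. At least $(5/4)^dat_d\ge(5/4)^dt/16$ pairs reach $1/(4at_d)>1/t$. So $\Gamma(t)\ge(5/4)^d/16$, and we choose $d$ as large as possible.
\end{proof}

The upper bound rests on the next proposition. It concerns two kinds of particles which move in opposite directions and are only partially observed. The trivial bound would be $|J|$.

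\begin{prop}\label{meet}
Let $\Omega=A\cup B$ be a partition of a finite probability space with a filtration $(\F_k)_{0\le k\le K}$. Let $(Y_k)$ be an integer valued process, not necessarily adapted, which is nonincreasing on $A$ and nondecreasing on $B$. Then for every finite interval $J\subset\Z$
\[
\sum_{u\in J}E\max_k\ \ind_{A\cap\{Y_k=u\}}P\big(B\cap\{Y_k=u\}\,\big|\,\F_k\big)\le2|J|^{\gamma_1}.
\]
\end{prop}

\begin{proof}
Let $g(M)$ be the supremum of the left side over all such data with $|J|=M$. Then $g$ is nondecreasing and $g(M)\le M$. We will show that for $0<\rho<1$
\begin{equation}\label{rec}
g(2M)\le(2-\rho)g(M)+\rho^2g(2M).
\end{equation}
For $\rho=2-\sqrt3$ this reads $g(2M)\le(1+\sqrt3/2)g(M)$, which implies the claim.

Let $|J|=2M$, with lower half $J^-$ and upper half $J^+$. Let $\tau$ be the first $k$ with $Y_k\le\max J^-$ on $A$, and the first $k$ with $Y_k\ge\min J^+$ on $B$. Put $\tau=K+1$ if there is no such $k$. We first construct, on a finite extension of $\Omega$, a stopping time $\sigma$ and an event $F$ such that
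\begin{equation}\label{early}
\{\tau<\sigma\}\subset F\subset\{\tau\le\sigma\},\qquad P(F)=\rho,\qquad P(F|\F_k)=\rho\ \text{ on }\{k<\sigma\}.
\end{equation}
Let $\F_{-1}$ be trivial, $\F_{K+1}:=\F_K$ and $p_k:=P(\tau\le k|\F_k)$, so that $p_{-1}=0$ and $p_{K+1}=1$. For $0\le k\le K+1$ choose an $\F_{k-1}$-measurable $\lambda_k\in[0,1]$ with
\[
\lambda_k(\rho-p_{k-1})=(1-\lambda_k)E[(p_k-\rho)^+|\F_{k-1}]\quad\text{on }\{p_{k-1}\le\rho\}.
\]
Given the point of $\Omega$, toss independent coins, the $k$-th showing heads with probability $\lambda_k$, and add the $k$-th coin to the filtration at time $k$. This does not change the conditional probabilities of events of $\Omega$. Let $\sigma$ be the first $k$ at which the coin shows heads or $p_k>\rho$. Let $F$ be $\{\tau<\sigma\}$ if coin number $\sigma$ shows heads, and $\{\tau\le\sigma\}$ otherwise. On $\{\sigma\ge k\}$ we have $p_{k-1}\le\rho$, and hence
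\[
E[(\ind_F-\rho)\ind_{\{\sigma=k\}}|\F_{k-1}]=\lambda_k(p_{k-1}-\rho)+(1-\lambda_k)E[(p_k-\rho)^+|\F_{k-1}]=0 .
\]
Summing over the possible future values of $\sigma$ gives \eqref{early}.

Write $\Lambda_I(D,D')$ for the sum in the proposition with $J,A,B$ replaced by $I$, $A\cap D$, $B\cap D'$. It is additive in $D$ and subadditive in $D'$. Write $\Lambda'_I$ if in addition the maximum is restricted to $k<\sigma$. Let $P_D:=P(\cdot|D)$. Since $P(D\cap\cdot\,|\F_k)=P(D|\F_k)P_D(\cdot|\F_k)$ on $D$, the definition of $g$ applied under $P_D$ and under $P_F$ yields
\begin{equation}\label{restr}
\Lambda_I(D,D)\le P(D)g(|I|),\qquad\Lambda'_J(F,F)\le\rho^2g(2M).
\end{equation}
In the second bound one factor $\rho$ is $P(F)$ and the other is $P(F|\F_k)$.

Let $u\in J^-$. On $B\cap F\cap\{Y_k=u\}$ we have $k<\tau\le\sigma$, so the conditional probability of this event given $\F_k$ vanishes outside $\{k<\sigma\}$. On $A\cap\{Y_k=u\}\cap\{k<\sigma\}$ we have $\tau\le k<\sigma$, so $F$ occurs. Hence $\Lambda_{J^-}(\Omega,F)=\Lambda'_{J^-}(F,F)$. Furthermore, $\Lambda_{J^-}(\Omega,F^c)=\Lambda_{J^-}(D,D)$ for $D=(B\cap F)^c$. Therefore
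\[
\Lambda_{J^-}(\Omega,\Omega)\le(1-P(B\cap F))g(M)+\Lambda'_{J^-}(F,F).
\]
Now let $u\in J^+$. On $A\cap F\cap\{Y_k=u\}$ we have $k<\tau\le\sigma$, and $B\cap\{Y_k=u\}\cap\{k<\sigma\}\subset F$. Hence $\Lambda_{J^+}(F,\Omega)=\Lambda'_{J^+}(F,F)$, and in the same way
\[
\Lambda_{J^+}(\Omega,\Omega)\le(1-P(A\cap F))g(M)+\Lambda'_{J^+}(F,F).
\]
Adding the two inequalities and using \eqref{restr}, we obtain \eqref{rec}.
\end{proof}

\begin{prop}\label{upper}
For every frequency martingale $\mu$ and every $j\ge1$,
\[
2^{-j}E\cN_\mu(2^j)\le Cj^{\gamma_1}\log^3(2j)\qquad\text{and}\qquad\sum_{i=1}^j2^{-i}E\cN_\mu(2^i)\le32j .
\]
\end{prop}

\begin{proof}
Adjoin a random letter $\zeta$ with $P(\zeta=x|\F_K)=\mu_K(x)$, and put $Z_k:=1/\mu_k(\zeta)$. This is a supermartingale for the filtration $\F_k\vee\sigma(\zeta)$, because on $\{\zeta=x\}$ the conditional mean of $Z_{k+1}$ equals $P(\mu_{k+1}(x)>0|\F_k)/\mu_k(x)$. Define
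\[
f_k^u:=2^{-u}Z_k\ind_{\{Z_k<2^u\}},\qquad\text{so that}\quad f_k^u\le1,\quad\sum_uf_k^u\le2 .
\]
The \emph{$u$-times} of a letter $x$ are defined recursively. The first is the first $k$ with $\mu_k(x)>2^{-u}$. After each of them we wait until $\mu_k(x)\le2^{-u-1}$, and the next one is the first later $k$ with $\mu_k(x)>2^{-u}$. Let $T_u$ be the set of $u$-times of $\zeta$. Between two of them $Z$ has to double, so the maximal inequality gives $P(|T_u|>m)\le2^{-m}$ for integers $m\ge0$.

Suppose that $\mu_l(x)\mu_l(y)>2^{-j}$. Choose $u$ with $2^{-u}<\mu_l(x)\le2^{1-u}$ and put $u':=j+1-u$. Then $1\le u,u'\le j$ and $\mu_l(y)>2^{-u'}$. Let $k$ be the last time up to $l$ which is a $u$-time of $x$ or a $u'$-time of $y$. After exchanging $x$ and $y$ if necessary, $k$ is a $u$-time of $x$, and $\mu_k(y)>2^{-v}$ with $v:=j+2-u$. Now
\begin{align*}
\#\{x:k\text{ is a $u$-time of }x\}&=2^uE[f^u_k\ind_{\{k\in T_u\}}|\F_k],\\
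\#\{y:\mu_k(y)>2^{-v}\}&=2^vE[f^v_k|\F_k].
\end{align*}
Consequently
\begin{equation}\label{count}
2^{-j}E\cN_\mu(2^j)\le8\sum_{u=1}^jE\sum_{k\in T_u}f^u_k\,E[f_k^{j+2-u}|\F_k].
\end{equation}
Summing over $j$ and using $E|T_u|\le2$ gives the second assertion.

For the first one, let $D:=\lceil2\log_2j\rceil+1$ and define
\[
I_k:=\Big\lfloor\log_2\min_{l\le k}Z_l\Big\rfloor,\qquad e_u:=\max_kf^u_k\ind_{\{I_k<u-D\}}.
\]
Then $f_k^u\le e_u+\sum_{d=1}^D\ind_{\{I_k=u-d\}}$. The maximal inequality, applied from the first time that $Z_k<2^{u-D}$, gives $P(e_u>z)\le2^{-D}/z$. As $e_u\le1$, it follows that $Ee_u^2\le2^{1-D}\le j^{-2}$. We have
\[
f^u_kE[f^v_k|\F_k]\le e_u+E[e_v|\F_k]+\sum_{d,d'=1}^D\ind_{\{I_k=u-d\}}P(I_k=v-d'|\F_k).
\]
By Doob's inequality, the maximum over $k$ of the first two terms has mean at most $3/j$. For fixed $d,d'$, toss an independent fair coin which is not added to the filtration. Put $Y_k:=I_k+d$ on the event $A$ of heads, and $Y_k:=j+2-d'-I_k$ on its complement $B$. Since $I_k$ is nonincreasing, Proposition \ref{meet} applies, and
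\[
\sum_{u=1}^jE\max_k\ind_{\{I_k=u-d\}}P(I_k=j+2-u-d'|\F_k)\le8j^{\gamma_1}.
\]
Finally, the inner sum in \eqref{count} is at most $D$ times its largest term plus $(|T_u|-D)^+$, and $E(|T_u|-D)^+\le2^{1-D}$. So \eqref{count} is at most $8(1+3D+8D^3j^{\gamma_1})$.
\end{proof}

Next we turn the counting bounds into a maximal inequality. For a finite real sequence $a$ let
\[
\|a\|_{(p)}:=\max_k|a_k|+\sup_{k_0<k_1<\cdots}\Big(\sum_i|a_{k_i}-a_{k_{i-1}}|^p\Big)^{1/p}.
\]
This norm is submultiplicative. It at most triples if zeros are added at both ends of $a$, and $\|a\|_{(24)}\le C\max_k|a_k|^{7/8}\|a\|_{(3)}^{1/8}$. We will use the weak type form of L\'epingle's inequality (\cite{lepi}; see \cite[Lemma 2.12 and (3.6)]{msz}), combined with Doob's: for every real martingale $M=(M_k)_{k\le K}$ and $\lambda>0$,
\begin{equation}\label{lep}
P(\|M\|_{(3)}>\lambda)\le CE|M_K|/\lambda .
\end{equation}
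The following bound is obtained by standard decoupling and chaining, as in \cite{pena}.

\begin{prop}\label{chain}
For $x\ne y$ in a finite subset of $\Z$, let $c(x,y)=(c_k(x,y))_{k\le K}$ be a deterministic sequence and let $f_{xy}$ be a square integrable kernel with $Ef_{xy}(a,\xi(1))=Ef_{xy}(\xi(1),a)=0$ for almost all $a$. Then
\[
E\max_k\Big|\sum_{x\ne y}c_k(x,y)f_{xy}(\xi(x),\xi(y))\Big|^2\le C\sum_{x\ne y}\|c(x,y)\|_{(24)}^2Ef_{xy}^2(\xi(1),\xi(2)).
\]
\end{prop}

\begin{proof}
The sum over $x\neq y$ is four times the average, over all subsets $I$, of the sum over $x\in I$, $y\notin I$. By Jensen's inequality we may fix $I$. Symmetrizing first in the variables indexed by $I$ and then in the others, we may insert independent random signs $\epsilon_x\epsilon_y$ at the cost of a constant. Now fix the scenery, and put
\[
b_k(x,y):=c_k(x,y)f_{xy}(\xi(x),\xi(y)),\qquad W^2:=\sum_{x\in I,\,y\notin I}\|b(x,y)\|_{(24)}^2 .
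\]
Then $\|b_k\|_{\ell^2}\le W$, and by Minkowski's inequality the curve $k\mapsto b_k\in\ell^2$ has $24$-variation at most $W$. Hence for each $m\ge0$ its range contains a $2^{-m}W$-net with at most $2^{24m}+1$ points. By Khintchine's inequality, applied twice, $\sum\epsilon_x\epsilon_yb(x,y)$ has $L^{48}$-norm at most $C\|b\|_{\ell^2}$ for every array $b$. Joining each point of a net to a nearest point of the preceding net, we get
\[
\Big\|\max_k\Big|\sum_{x\in I,\,y\notin I}\epsilon_x\epsilon_yb_k(x,y)\Big|\Big\|_{48}\le CW\sum_{m\ge0}(2^{24m}+1)^{1/48}2^{-m}\le CW .
\]
It remains to square and integrate over the scenery.
\end{proof}

For a finitely supported probability vector $\mu$ on $\Z$ and for $j\ge1$ we define
\[
Q_h(\mu):=\sum_{x\ne y}\mu(x)\mu(y)h(\xi(x),\xi(y)),\qquad q_j(h):=2^jE\min(1,2^{-j}H)^{3/2},
\]
\[
\Theta_1(h):=EH+\sum_{j\ge1}\Gamma(2^j)q_j(h),\qquad\Theta_2(h):=EH+\sum_{j\ge1}\sup_{i\ge j}q_i(h).
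\]

\begin{prop}\label{max}
Let $\Theta$ be $\Theta_1$ or $\Theta_2$. For every walk with stationary increments and every symmetric kernel $h$,
\[
P\Big(\sup_n|Q_h(N_n/n)|>108\Big)\le C\Theta(h).
\]
\end{prop}

\begin{proof}
We may assume $h\ge0$ and $\Theta(h)<\infty$. We first show that
\begin{equation}\label{mmax}
P\Big(\max_kQ_h(\mu_k)>3\Big)\le C\Theta(h)
\end{equation}
for every frequency martingale with letters in $\Z$ which is independent of the scenery. Put
\[
c_k(x,y):=\mu_k(x)\mu_k(y),\qquad\pi(x,y):=\max_kc_k(x,y),\qquad m_j:=E\cN_\mu(2^j).
\]
We have $\sum_j2^{-j}m_jq_j(h)\le32\Theta(h)$. For $\Theta_1$ this follows from the definition of $\Gamma$, and for $\Theta_2$ from the second bound of Proposition \ref{upper} and summation by parts.

We discard the pairs with $\pi(x,y)=0$ and truncate each other pair at its own level, setting $h_{xy}:=h\ind_{\{h\pi(x,y)\le1\}}$. The probability that $h_{xy}(\xi(x),\xi(y))\ne h(\xi(x),\xi(y))$ for some pair is at most
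\[
\sum_{j\ge1}m_jP(2^{j-1}<H\le2^j)\le C\sum_{j\ge1}2^{-j}m_jq_j(h).
\]
Given $\mu$, let $f_{xy}$ be the degenerate part in the Hoeffding decomposition of $h_{xy}$, and let $\bar h(a):=Eh(a,\xi(1))$. Since $0\le h_{xy}\le h$,
\[
h_{xy}(a,b)\le f_{xy}(a,b)+\bar h(a)+\bar h(b).
\]
Given the scenery, $\sum_x\mu_k(x)\bar h(\xi(x))$ is a nonnegative martingale. So its maximum exceeds $1$ with probability at most $EH$. By Proposition \ref{chain}, applied given $\mu$, and since $Ef_{xy}^2\le Eh_{xy}^2$, the maximum of the degenerate sum exceeds $1$ with probability at most $CE\varphi(H)$, where
\[
\varphi(t):=t^2E\sum_{x\ne y}\|c(x,y)\|_{(24)}^2\ind_{\{t\pi(x,y)\le1\}}.
\]
Thus \eqref{mmax} will follow from
\begin{equation}\label{phi}
\varphi(t)\le C\sum_{j\ge1,\ 2^j>t}(2^{-j}t)^{3/2}m_j .
\end{equation}

Fix $x\ne y$. Let $\kappa_j$ be the first $k$ with $c_k(x,y)>2^{-j}$, or $K+1$ if there is none. Then $c(x,y)=\sum_{j\ge1}c^j$, where $c^j_k:=c_k(x,y)\ind_{\{\kappa_j\le k<\kappa_{j-1}\}}\le2^{1-j}$. On $\{\kappa_j\le K\}$ let $W_x$ be the norm $\|\cdot\|_{(3)}$ of $(\mu_k(x)/\mu_{\kappa_j}(x))_{k\ge\kappa_j}$, and define $W_y$ likewise. If $c^j\ne0$, then $c_{\kappa_j}(x,y)\le2^{1-j}$ and so $\|c^j\|_{(3)}\le6\cdot2^{-j}W_xW_y$. Therefore
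\[
\|c^j\|_{(24)}^2\le C4^{-j}(W_xW_y)^{1/4}\ind_{\{\kappa_j\le K\}}.
\]
By \eqref{lep}, the conditional means of $W_x^{1/2}$ and $W_y^{1/2}$ given $\F_{\kappa_j}$ are at most $C$. It follows that $E\|c^j\|^2_{(24)}\le C4^{-j}P(\pi(x,y)>2^{-j})$. If $t>0$ and $t\pi(x,y)\le1$, then $c^j=0$ unless $2^j>t$, and the Cauchy--Schwarz inequality gives
\[
\|c(x,y)\|_{(24)}^2\le C\sum_{j\ge1,\ 2^j>t}(2^j/t)^{1/2}\|c^j\|_{(24)}^2 .
\]
Taking expectations and summing over the pairs proves \eqref{phi}, and hence \eqref{mmax}.

We pass to the walk by Calder\'on's transference method \cite{cald} and the well-known device of two dyadic grids shifted by one third. Fix $n_0$, and $K$ with $2^K\ge6n_0$. The first grid consists of the cells $[m2^l,(m+1)2^l)$ with $m\in\Z$ and $0\le l\le K$. The second is its translate by $2^K/3$. For an interval $I\subset(0,\infty)$ let $\mu_I$ be the empirical distribution of $(S_i)_{i\in I\cap\Z}$. Fix the path, and let $i$ be a uniform integer in a cell of length $2^K$. As $I$ decreases through the cells of the same grid which contain $i$, the vectors $\mu_I$ form a frequency martingale, so \eqref{mmax} applies to them.

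At scale $2^l$ the endpoints of the two grids are at least $2^l/3$ apart. Hence for $n\le n_0$ the set $\{i,\dots,i+n-1\}$ lies in a cell $I$ of one of the grids with length in $[3n,6n)$, and $Q_h(\mu_{[i,i+n)})\le36Q_h(\mu_I)$. By stationarity,
\[
P\Big(\max_{n\le n_0}Q_h(\mu_{[i,i+n)})>108\Big)
\]
does not depend on $i\ge1$. We average over $i\in[2^K,2^{K+1})$. This interval is one cell of the first grid and is covered by two cells of length $2^K$ of the second. So the probability is at most three times the bound in \eqref{mmax}, and we let $n_0\to\infty$.
\end{proof}

The last proposition goes in the opposite direction and turns a martingale into a piece of a path. Call a position $i$ in a word \emph{$t$-good} if at least $t\Gamma(t)/8$ unordered pairs of distinct letters have the following property: for some $\ell$ there is a block of $\ell$ consecutive positions of the word, contained in $(i,i+2\ell]$, in which the product of the frequencies of the two letters exceeds $1/t$.

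\begin{prop}\label{word}
Let $\Gamma(t)>0$. There is a finite alphabet such that for every large $r$ there is a word over it with the following properties. It is a concatenation of blocks of $r$ equal letters, no letter has frequency above $1/2$, and a fraction at least $1/32$ of its positions is $t$-good.
\end{prop}

\begin{proof}
By Proposition \ref{upper}, $\Gamma(t)$ is finite. Choose $\mu$ with $E\cN_\mu(t)>t\Gamma(t)/2$, and write $\mu_k=P(\zeta=\cdot\,|\F_k)$ as before. The inequality in the definition of $\cN_\mu$ is strict, so after a small perturbation all probabilities are rational. After subdividing points, $P$ is uniform on $\Omega$. Replace $\Omega$ by two copies which use disjoint alphabets and are distinguished by $\F_0$. Finally, add the trivial partition at the beginning of the filtration and the partition into points at its end, and number the times $0,\dots,K$ again. We still have $E\cN_\mu(t)>t\Gamma(t)/2$, and now $\mu_0\le1/2$.

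Write $\cN:=\cN_\mu(t)=\sum_kz_k$, where $z_k$ counts the pairs which exceed $1/t$ for the first time at $k$. The definition of $\Gamma$, applied to the martingale started at time $k$, gives $E[\sum_{l\ge k}z_l|\F_k]\le t\Gamma(t)$. Thus $E\cN^2\le2t\Gamma(t)E\cN$, and by the Paley--Zygmund inequality
\[
P(\cN\ge t\Gamma(t)/4)\ge1/16 .
\]

To a point $\omega$, viewed as an atom of $\F_K$, assign the one-letter word $\zeta(\omega)$. To an atom $B$ of $\F_k$ which splits into the atoms $B_1,\dots,B_m$ of $\F_{k+1}$ assign $w_B:=w_{B_1}^r\cdots w_{B_m}^r$, where the power denotes repetition. Then $w_B$ has length $|B|r^{K-k}$, and its letter frequencies are the value of $\mu_k$ on $B$. We take the word $w_\Omega^r$.

A uniform position in this word corresponds to a uniform $\omega$ and independent uniform indices $i_0,\dots,i_K\in\{1,\dots,r\}$. Here $i_k$ tells in which of the $r$ consecutive copies of $w_B$ the position lies, $B$ being the atom of $\F_k$ containing $\omega$. If $i_k<r$, that copy is immediately followed by another one. So the position is $t$-good if $\cN(\omega)\ge t\Gamma(t)/4$ and all $i_k<r$. This has probability at least $1/16-(K+1)/r$.
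\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{theo1}]
We deduce it from Theorem \ref{theo2}, proved below. Define $\gamma_*:=\limsup\log\Gamma(t)/\log\log t$, which lies in $[\gamma_0,\gamma_1]$ by \eqref{bounds}. The function $\psi(t)=\log^\gamma(e+t)$ satisfies (b) if $\gamma>\gamma_*$ and violates it if $\gamma<\gamma_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
Since $t\Gamma(t)$ is nondecreasing, \eqref{bounds} follows from Propositions \ref{lower} and \ref{upper}. We will use Potter's bound $\psi(\lambda t)\le C_\psi\lambda^{1/4}\psi(t)$ for $\lambda\ge1$.

\emph{Sufficiency.} Potter's bound gives
\[
\sum_{j\ge1}\psi(2^j)2^j\min(1,2^{-j}t)^{3/2}\le C'_\psi(1+t\psi(t)).
\]
So (b) and $E[H\psi(H)]<\infty$ imply $\Theta_1(h)<\infty$. We now show that \eqref{slln} holds along every admissible walk if \eqref{standing} holds and $\Theta(h)<\infty$, where $\Theta$ is either $\Theta_1$ or $\Theta_2$.

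Let $V_n:=\sum_xN_n^2(x)$ and $N_n^*:=\max_xN_n(x)$. By stationarity and \eqref{adm}, $EV_n=o(n^2)$. The process $N_n^*$ is subadditive and $(N_n^*)^2\le V_n\le nN_n^*$, so Kingman's theorem yields $V_n/n^2\to0$ almost surely. The sequence $(\xi(S_i))_i$ is stationary, and for integrable $f$
\begin{equation}\label{birk}
\frac1n\sum_{i=1}^nf(\xi(S_i))\longrightarrow Ef(\xi(1))\quad\text{almost surely}.
\end{equation}
Indeed, the limit exists by Birkhoff's theorem. For bounded $f$ it equals the mean, because the variance is $O(EV_n/n^2)$, and the general case follows by approximation in $L^1$.

If $d\ge0$ and $Ed^{1/2}(\xi(1))<\infty$, then for every $r>0$
\[
\frac1{n^2}\sum_xN_n^2(x)d(\xi(x))\le\frac{rV_n}{n^2}+\Big(\frac1n\sum_{i=1}^n\big(d^{1/2}\ind_{\{d>r\}}\big)(\xi(S_i))\Big)^2 .
\]
By \eqref{birk} the left side tends to $0$ almost surely. Hence $2U_n/n^2-Q_h(N_n/n)\to0$, and we have to prove $Q_h(N_n/n)\to\theta$. For a step kernel, that is, a finite linear combination of indicators of rectangles, this follows from \eqref{birk} and $V_n/n^2\to0$.

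Fix $0<\delta<1$. We have $\Theta(f+f')\le C(\Theta(f)+\Theta(f'))$ and $\Theta(f/\delta)\le\delta^{-3/2}\Theta(f)$. By dominated convergence, $\Theta(h\ind_{\{|h|>r\}})\to0$ as $r\to\infty$; for $\Theta_2$ we use here that $q_i(h)\to0$. Moreover, $q_j(f)\le2^{-j/2}E|f|^{3/2}$ and \eqref{bounds} give $\Theta(f)\le E|f|+CE|f|^{3/2}$, where $f$ is evaluated at $(\xi(1),\xi(2))$. Approximating $h\ind_{\{|h|\le r\}}$ in $L^{3/2}$, we thus find symmetric step kernels $\tilde h$ for which $\Theta((h-\tilde h)/\delta)$ is arbitrarily small. Once it is below $1$, the means of $h$ and $\tilde h$ differ by at most $\delta$, and Proposition \ref{max} gives
\[
P\Big(\limsup_n|Q_h(N_n/n)-\theta|>109\delta\Big)\le C\Theta((h-\tilde h)/\delta).
\]
So this probability is zero for every $\delta$, which proves \eqref{slln}.

\emph{Necessity.} Suppose that $\limsup\Gamma(t)/\psi(t)=\infty$. We choose words $w_1,w_2,\dots$ inductively. The word $w_s$ will have positions $0,\dots,l_s-1$ and letters in $\{0,\dots,a_s-1\}$. We write $p_s:=l_1\cdots l_s$ and $b_s:=a_1\cdots a_s$, with $p_0=b_0=1$. At stage $s$, Potter's bound allows us to choose $t_s\ge1$ with $\Gamma(t_s)>0$ such that
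\begin{equation}\label{choice}
2\delta_sH_s\psi(H_s)\le2^{-s},\qquad\text{where}\quad H_s:=4sp_{s-1}^2t_s,\quad\delta_s:=\frac{2^{s+2}}{t_s\Gamma(t_s)}.
\end{equation}
Let $w_s$ be given by Proposition \ref{word} with $t=t_s$ and $r=r_s\ge2^sb_s$.

Let the scenery be uniform on $[0,1)$, let $\|\cdot\|$ be the distance to the nearest integer, and put
\[
h(a,a'):=\max\{H_s:\ 0<\|a-a'\|<\delta_s\},\qquad\max\emptyset:=0 .
\]
By \eqref{choice}, $\delta_s\le2^{-s-1}$, so $h$ is finite, and $E[H\psi(H)]\le1$.

The walk is defined over an odometer. Let $\omega=(\omega_s)_{s\ge1}$ have independent digits, with $\omega_s$ uniform on $\{0,\dots,l_s-1\}$. Let $T$ be the ergodic transformation which adds $1$ to the first digit, with carry. Put
\[
S_n:=\sum_{s\ge1}b_{s-1}\big(w_s((T^n\omega)_s)-w_s(\omega_s)\big).
\]
Almost surely these sums are finite, and the increments $X_n=S_1\circ T^{n-1}$ are stationary and ergodic. The $s$-th term of $S_1$ is bounded by $b_s$ and is nonzero with probability at most $1/r_s$. Hence $E|X_1|\le1$. The digits after the $s$-th stay constant on successive periods of $p_s$ steps, during which the first $s$ digits run through all their values. Within such a period the site determines the $s$ letters read by these digits, so no site takes up more than a fraction $2^{-s}$ of the period. Thus $N_n^*/n\to0$.

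Suppose that $\omega_s$ is a $t_s$-good position of $w_s$, and consider the times before the first change of the higher digits. Whenever the first $s-1$ digits vanish and the $s$-th digit reads the letter $x$, the walk is at the site $z(x)=z_0+b_{s-1}x$, where $z_0$ depends only on $\omega$ and $s$. Each position of $w_s$ in $(\omega_s,\omega_s+2\ell]$ yields one such time in $[1,2\ell p_{s-1}]$. So each of the pairs $\{x,y\}$ in the definition of a good position satisfies, with its own $\ell$ and $n=2\ell p_{s-1}$,
\[
N_n(z(x))N_n(z(y))>\frac{\ell^2}{t_s}=\frac{sn^2}{H_s}.
\]
If $0<\|\xi(z(x))-\xi(z(y))\|<\delta_s$ for one of these pairs, then $\sup_nU_n/n^2\ge s$. Given the walk, these events are pairwise independent, each has probability $2\delta_s$, and there are at least $t_s\Gamma(t_s)/8$ of them. Their expected number is at least $2^s$, so by Chebyshev's inequality they all fail with probability at most $2^{-s}$. The digits are independent and each is good with probability at least $1/32$. The two Borel--Cantelli lemmas now give \eqref{div}.

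It remains to make the increments $\pm1$. Replace each step $X_i$ by the steps $+1,-1$, followed by $|X_i|$ unit steps in the direction of $X_i$. The new walk is at $S_n$ at time $\tau_n:=\sum_{i\le n}(2+|X_i|)$, and $\tau_n/n$ converges to a finite constant. As $h\ge0$, its $U$-statistic at time $\tau_n$ is at least $U_n$, so \eqref{div} persists. For every $r\in\N$, up to time $\tau_n$ it visits any one site at most
\[
(r+2)(2r+1)(N_n^*+1)+\sum_{i\le n}(2+|X_i|)\ind_{\{|X_i|>r\}}
\]
times. Hence its maximal occupation time is again $o(n)$ almost surely.

The new increments become stationary and ergodic if we start from a random point of the Kakutani tower over $T$ with the integrable height $2+|X_1|$. Such a point reaches the base after finitely many steps, with a law that is absolutely continuous with respect to that of $\omega$. So both almost sure properties hold for the stationary version. The second one implies \eqref{adm}, and the proof is complete.
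\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
By the sufficiency part of the previous proof, it is enough to show that $\Theta_2(h)<\infty$. We have
\[
q_j(h)=\frac32\,2^j\int_0^1z^{1/2}P(H>2^jz)\,dz\le\frac32\int_0^1z^{-1/2}\varepsilon(2^jz)\,dz .
\]
The right side is nonincreasing in $j$. It is summable, because $\sum_{j\ge1}\varepsilon(2^jz)=O(1+\log(1/z))$ for $0<z\le1$. For the last assertion take $\varepsilon(t):=\sup_{u\ge t}uP(H>u)$. This function is bounded by $EH$ and equals $tP(H>t)$ for large $t$, so the integral condition follows from $EH<\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aaro} J. Aaronson, R. Burton, H. Dehling, D. Gilat, T. Hill, B. Weiss, Strong laws for $L$- and $U$-statistics, \emph{Trans. Amer. Math. Soc.} 348 (1996), 2845--2866.

\bibitem{assa} I. Assani, Strong laws for weighted sums of independent identically distributed random variables, \emph{Duke Math. J.} 88 (1997), 217--246.

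\bibitem{abm} I. Assani, Z. Buczolich, R. D. Mauldin, An $L^1$ counting problem in ergodic theory, \emph{J. Anal. Math.} 95 (2005), 221--241.

\bibitem{cab} P. Cabus, N. Guillotin-Plantard, Functional limit theorems for $U$-statistics indexed by a random walk, \emph{Stochastic Process. Appl.} 101 (2002), 143--160.

\bibitem{cald} A. P. Calder\'on, Ergodic theory and translation-invariant operators, \emph{Proc. Nat. Acad. Sci. U.S.A.} 59 (1968), 349--353.

\bibitem{cohe} G. Cohen, J.-P. Conze, Empirical process sampled along a stationary process, arXiv:2301.11576.

\bibitem{dgv} H. Dehling, D. Giraudo, D. Voln\'y, Some remarks on the ergodic theorem for $U$-statistics, arXiv:2302.04539.

\bibitem{pena} V. H. de la Pe\~na, E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{deme} C. Demeter, A. Quas, Weak-$L^1$ estimates and ergodic theorems, \emph{New York J. Math.} 10 (2004), 169--174.

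\bibitem{fpw} B. Franke, F. P\`ene, M. Wendler, Stable limit theorem for $U$-statistic processes indexed by a random walk, arXiv:1212.2133.

\bibitem{fpw2} B. Franke, F. P\`ene, M. Wendler, Convergence of $U$-statistics indexed by a random walk to stochastic integrals of a L\'evy sheet, arXiv:1401.7958.

\bibitem{gine} E. Gin\'e, J. Zinn, Marcinkiewicz type laws of large numbers and convergence of moments for $U$-statistics, in: \emph{Probability in Banach Spaces 8}, Birkh\"auser, 1992, 273--291.

\bibitem{guil} N. Guillotin-Plantard, V. Ladret, Limit theorems for $U$-statistics indexed by a one dimensional random walk, \emph{ESAIM Probab. Stat.} 9 (2005), 98--115.

\bibitem{hoef} W. Hoeffding, The strong law of large numbers for $U$-statistics, University of North Carolina, Institute of Statistics Mimeograph Series 302 (1961).

\bibitem{jop} B. Jamison, S. Orey, W. Pruitt, Convergence of weighted averages of independent random variables, \emph{Z. Wahrsch. Verw. Gebiete} 4 (1965), 40--44.

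\bibitem{kest} H. Kesten, F. Spitzer, A limit theorem related to a new class of self similar processes, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 5--25.

\bibitem{lepi} D. L\'epingle, La variation d'ordre $p$ des semi-martingales, \emph{Z. Wahrsch. Verw. Gebiete} 36 (1976), 295--316.

\bibitem{msz} M. Mirek, E. M. Stein, P. Zorin-Kranich, Jump inequalities via real interpolation, arXiv:1808.04592.

\end{thebibliography}

\end{document}
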